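\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Pb}{P}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}

\begin{document}
\title{Inequalities for the variance and the risk of an asymmetric loss with recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider normally distributed forecast errors, each charged by an asymmetric linear loss, and allow the loss to be reduced by an arbitrary recourse, such as storage or exchange between sites. The forecast is corrected so as to minimize the expected loss. For independent errors, we show that no recourse can increase the variance of the loss. For common prices and non-negative correlations, we show that complete pooling has the riskiest centered loss, as measured by any convex function with a convex derivative. This follows from a sharp comparison inequality for Lipschitz functions of a Gaussian vector.
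\end{abstract}

\section{Introduction}
Consider a vector $y \in \R^{n}$ and a prediction $\hat{y}$ of it. We work under the following two assumptions.
\begin{enumerate}
\item[(I)] The error $z := \hat{y} - y$ is a realization of a normal random vector $Z$ with mean zero and positive definite covariance matrix $(\sigma_{ij})$.
\item[(II)] For each $i$, we are given $k_{1i}, k_{2i} > 0$ and put
\[
L_{i}(x) := \begin{cases} k_{1i} x, & x \geq 0, \\ - k_{2i} x, & x < 0. \end{cases}
\]
The error $z$ causes a loss $G(z) \in \R$, where
\begin{equation}\label{eq:lip}
G(z) - G(z') \leq \sum_{i=1}^{n} L_{i}(z_{i} - z'_{i}) \qquad (z, z' \in \R^{n}).
\end{equation}
\end{enumerate}
The function $G$ need not be convex. The main example is a loss with recourse: once the error is known, we may remove a part $a$ of it at a cost $K(a) \in [0, \infty]$, where $K(0) = 0$. Then
\begin{equation}\label{eq:rec}
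G(z) = \inf_{a \in \R^{n}} \Bigl\{ K(a) + \sum_{i=1}^{n} L_{i}(z_{i} - a_{i}) \Bigr\},
\end{equation}
which satisfies \eqref{eq:lip} for every $K$ because each $L_{i}$ is subadditive. We suppose that the expected loss attains its minimum, and fix any
\[
C \in \arg\min_{c \in \R^{n}} \{ \Ex[G(Z + c)] \}.
\]

Let $X$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. Put $\tau_{i} := k_{2i} / (k_{1i} + k_{2i})$ and $\zeta_{i} := \Phi^{-1}(\tau_{i})$. Without recourse, the best correction of the $i$th prediction is $C_{i}^{\circ} := \sqrt{\sigma_{ii}}\, \zeta_{i}$, and $\Va[L_{i}(Z_{i} + C_{i}^{\circ})] = \sigma_{ii} v_{i}$, where
\[
v_{i} := \Va[L_{i}(X + \zeta_{i})] = k_{1i} k_{2i} (1 + \zeta_{i}^{2}) + (k_{1i}^{2} - k_{2i}^{2}) \zeta_{i} \varphi(\zeta_{i}) - (k_{1i} + k_{2i})^{2} \varphi(\zeta_{i})^{2}.
\]
When all the $L_{i}$ coincide, we drop the index $i$. A recourse clearly cannot increase the minimal expected loss. Our first theorem says that, for independent errors, it cannot increase the variance either.

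\begin{thm}\label{thm:1}
We have
\begin{equation}\label{eq:var}
\Va[G(Z + C)] \leq \sum_{i, j} |\sigma_{ij}| \sqrt{v_{i} v_{j}}.
\end{equation}
In particular, if $Z_{1}, \dots, Z_{n}$ are independent, then
\begin{equation}\label{eq:ind}
\Va[G(Z + C)] \leq \sum_{i=1}^{n} \Va[L_{i}(Z_{i} + C_{i}^{\circ})].
\end{equation}
If moreover $L_{1} = \dots = L_{n} = L$ and $k_{1} \neq k_{2}$, then equality holds in \eqref{eq:ind} if and only if
\[
G(z) = b + \sum_{P \in \mathcal{P}} L\Bigl( b_{P} + \sum_{i \in P} z_{i} \Bigr)
\]
for a partition $\mathcal{P}$ of $\{ 1, \dots, n \}$ and constants $b$, $b_{P}$.
\end{thm}

Our main theorem goes beyond the variance. For integrable random variables $Y$ and $Y'$, write $Y \preceq Y'$ if
\[
\Ex[\psi(Y - \Ex[Y])] \leq \Ex[\psi(Y' - \Ex[Y'])]
\]
for every differentiable $\psi \colon \R \to \R$ such that $\psi$ and $\psi'$ are convex. This includes $x^{2}$, $e^{\lambda x}$ for $\lambda > 0$, and $(x - t)_{+}^{p}$ for $p \geq 2$ and $t \in \R$, where $x_{+} := \max\{ x, 0 \}$. Let $S := Z_{1} + \dots + Z_{n}$ and $\sigma := \sqrt{\Va[S]}$.

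\begin{thm}\label{thm:2}
If $L_{1} = \dots = L_{n} = L$ and $\sigma_{ij} \geq 0$ for all $i, j$, then
\[
G(Z + C) \preceq L(S + \sigma \zeta).
\]
The two sides coincide for complete pooling, that is, for $G(z) = L(z_{1} + \dots + z_{n})$.
\end{thm}

Thus the corrected one-dimensional loss is the exact worst case in every dimension. For example, $Y := G(Z + C) / \sigma$ satisfies, for every $\lambda > 0$, the best possible bound
\[
\Ex\bigl[ e^{\lambda (Y - \Ex[Y])} \bigr] \leq e^{- \lambda (k_{1} + k_{2}) \varphi(\zeta)} \Bigl\{ e^{\lambda k_{1} \zeta + \lambda^{2} k_{1}^{2} / 2} \Phi(\lambda k_{1} + \zeta) + e^{- \lambda k_{2} \zeta + \lambda^{2} k_{2}^{2} / 2} \Phi(\lambda k_{2} - \zeta) \Bigr\}.
\]

Both theorems extend to sequential decisions. Suppose that $Z$ consists of independent blocks $Z^{(1)}, \dots, Z^{(T)}$, observed in this order. Before observing $Z^{(t)}$, we choose a correction $c_{t}$ and an action $a_{t}$ from a given Borel set, as Borel functions of the past. With $x_{t} := Z^{(t)} + c_{t}$, the total loss is $G_{T}(x_{1}, \dots, x_{T}; a_{1}, \dots, a_{T})$, and it satisfies \eqref{eq:lip} in $x$ for each fixed $a$. Define
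\[
G_{t-1}(x_{1}, \dots, x_{t-1}; a_{1}, \dots, a_{t-1}) := \inf_{c, a_{t}} \Ex[G_{t}(x_{1}, \dots, x_{t-1}, Z^{(t)} + c; a_{1}, \dots, a_{t})].
\]

\begin{cor}\label{cor:3}
Suppose that $G_{0}, \dots, G_{T}$ are finite Borel functions and that the chosen $(c_{t}, a_{t})$ attain these infima. Then the total loss $W$ satisfies $\Va[W] \leq \sum_{i, j} |\sigma_{ij}| \sqrt{v_{i} v_{j}}$. Under the hypotheses of Theorem~\ref{thm:2}, it also satisfies $W \preceq L(S + \sigma \zeta)$.
\end{cor}

Theorem~\ref{thm:2} is a special case of the next lemma. We write $\xi \cx \xi^{*}$ if $\Ex[g(\xi)] \leq \Ex[g(\xi^{*})]$ for all convex functions $g$.

\begin{lem}\label{lem:4}
Let $Z$ be as in {\rm (I)}, with $\sigma_{ij} \geq 0$ for all $i, j$. Let $F \colon \R^{n} \to \R$ be Lipschitz, and let $\ell \colon \R \to \R$ be convex and Lipschitz. If $\partial_{i} F(Z) \cx \ell'(S)$ for every $i$, then
\[
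F(Z) \preceq \ell(S).
\]
\end{lem}

These results continue the work of Yamaguchi, Yamaguchi and Nishii~\cite{YYN} and of Yamaguchi, Yamaguchi and Hori~\cite{YYH}. For $n = 1$ and $G = L$, they proved $\Va[L(Z + C)] \leq \Va[L(Z)]$, first for generalized Gaussian errors and then for all symmetric unimodal errors. By their inequality, the right-hand side of \eqref{eq:ind} is in turn at most $\sum_{i} \Va[L_{i}(Z_{i})]$. In inventory theory, Eppen~\cite{Ep} computed the expected saving from complete pooling under normal demand. For independent normal demands, complete pooling and no pooling give the same variance, by scaling (cf.~\cite{SSSS}). Theorem~\ref{thm:1} shows that this common value is the maximum over all systems. The risk of particular networks with risk-averse orders is studied in \cite{VM} and \cite{YHZ}.

For independent errors, the Poincar\'e inequality gives \eqref{eq:var} with the larger constant $k_{1i} k_{2i}$ in place of $v_{i}$. Our proof of Theorem~\ref{thm:1} follows the semigroup proof of Talagrand's refinement of that inequality (see \cite{CL}), with Borell's inequality~\cite{Bo} in place of hypercontractivity. The closest result to Lemma~\ref{lem:4} that we know is the Maurey--Pisier inequality~\cite{Pi}. It covers all convex $\psi$, but contains a factor $\pi / 2$ and is not sharp here. The test functions $(x - t)_{+}^{2}$ were used for martingales by Bentkus~\cite{Be}, and the use of rearrangement to obtain a one-dimensional comparison is in the spirit of Talenti~\cite{Ta}. The new step is to compare $F(Z) - \theta S$ with $\ell(S) - \theta S$ for all slopes $\theta$ of $\ell$ at once, by a maximum principle in two variables.

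The following examples explain the hypotheses.
\begin{itemize}
\item \emph{The correction is needed.} The variance $\Va[L(X)] = \frac{1}{2}(k_{1}^{2} + k_{2}^{2}) - \frac{1}{2\pi}(k_{1} + k_{2})^{2}$ is decreasing in $k_{1}$ for $k_{1} < k_{2} / (\pi - 1)$. So an opportunity to resell the surplus can increase the variance of the uncorrected loss.
\item \emph{Normality cannot be replaced by symmetry and unimodality.} Let $n = 2$, $L(x) = |x|$, and let $Z_{1}, Z_{2}$ be independent. If they are uniform on $[-1, 1]$, then $\Va[|Z_{1} + Z_{2}|] = \frac{2}{9} > \frac{1}{6} = \Va[|Z_{1}| + |Z_{2}|]$, so \eqref{eq:ind} fails. If they have density $\frac{1}{2} e^{-|x|}$, these variances are $\frac{7}{4}$ and $2$, so Theorem~\ref{thm:2} fails. Theorem~\ref{thm:1} is nevertheless stable under departures from normality; see \eqref{eq:stab}.
\item \emph{The convexity of $\psi'$ is needed.} Let $n \geq 2$, let $Z$ be standard normal, and let $G(z) = \sum_{i} L(z_{i})$. With $m := \Ex[L(X + \zeta)]$, the centered losses in Theorem~\ref{thm:2} have essential infima $- n m$ and $- \sqrt{n}\, m$, so they are not in convex order.
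\end{itemize}

Our assumptions come from the procurement of electricity. The index $i$ labels delivery periods or sites, $k_{1i}$ is the unit cost of a surplus, and $k_{2i}$ is the unit cost of a shortage. Yamaguchi, Hori and Ideguchi~\cite{YHI} studied a model with normal errors and no storage, and observed numerically that minimizing the expected cost also stabilizes the cost. Formula \eqref{eq:rec} allows batteries, transmission lines, demand response and generators with start-up costs. Corollary~\ref{cor:3} allows a battery to carry its charge from one day to the next. It does not cover the intra-day market of \cite{YHI}, where a late correction has a higher price.

\section{Proof of results}
For $0 < \rho < 1$, let $Z^{\rho} := \rho Z + \sqrt{1 - \rho^{2}}\, Z'$, where $Z'$ is an independent copy of $Z$. Define $X^{\rho}$ from $X$ in the same way. Put
\[
B(f, g) := \int_{0}^{1} \Ex[f(Z) g(Z^{\rho})] \, d\rho, \qquad J_{\rho}(p, q) := \Pb\bigl( X \leq \Phi^{-1}(p), \ X^{\rho} \leq \Phi^{-1}(q) \bigr).
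\]
The form $B$ is symmetric and $B(f, 1) = \Ex[f(Z)]$. Since $\Ex[f(Z) f(Z^{\rho})] = \Ex[\Ex[f(Z^{\sqrt{\rho}}) \mid Z]^{2}]$, we also have $0 \leq B(f, f) \leq \Ex[f(Z)^{2}]$. We use two known results, each of which reduces to the standard normal case by a linear change of variables.
\begin{enumerate}
\item[(A)] (Covariance representation; see \cite{HPS}, \cite{BGH}.) If $F$ and $R$ are locally Lipschitz functions whose gradients at $Z$ are square-integrable, then
\[
\Cov[R(Z), F(Z)] = \sum_{i, j} \sigma_{ij} B(\partial_{i} R, \partial_{j} F).
\]
\item[(B)] (Borell~\cite{Bo}; the case of equality is due to Mossel and Neeman~\cite{MN}.) For Borel sets $A, A' \subset \R^{n}$ with $\Pb(Z \in A) = p$ and $\Pb(Z \in A') = q$,
\[
\Pb(Z \in A, \ Z^{\rho} \in A') \leq J_{\rho}(p, q).
\]
If $A = A'$, $0 < p < 1$ and equality holds, then $A$ is a half-space up to a null set.
\end{enumerate}

Let $F(z) := G(z + C)$. By \eqref{eq:lip}, $F$ is Lipschitz. By dominated convergence, the partial derivatives of $c \mapsto \Ex[F(Z + c)]$ at its minimum point $c = 0$ are $\Ex[\partial_{i} F(Z)]$. Hence
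\begin{equation}\label{eq:foc}
- k_{2i} \leq \partial_{i} F \leq k_{1i} \quad \text{a.e.}, \qquad \Ex[\partial_{i} F(Z)] = 0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By \eqref{eq:foc}, the function $f_{i} := (\partial_{i} F + k_{2i}) / (k_{1i} + k_{2i})$ takes values in $[0, 1]$ and has mean $\tau_{i}$. Add an independent standard normal coordinate to $Z$, and apply (B) to the set $\{ (z, x) : \Phi(x) \leq f_{i}(z) \}$. Since $J_{\rho}(p, q) \geq p q$, we get
\begin{equation}\label{eq:bor}
\Ex[f_{i}(Z) f_{i}(Z^{\rho})] \leq \Ex[J_{\rho}(f_{i}(Z), f_{i}(Z^{\rho}))] \leq J_{\rho}(\tau_{i}, \tau_{i}).
\end{equation}
As $\partial_{i} F = (k_{1i} + k_{2i})(f_{i} - \tau_{i})$, this gives
\begin{equation}\label{eq:diag}
B(\partial_{i} F, \partial_{i} F) \leq (k_{1i} + k_{2i})^{2} \int_{0}^{1} \bigl( J_{\rho}(\tau_{i}, \tau_{i}) - \tau_{i}^{2} \bigr) d\rho = v_{i}.
\end{equation}
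The last equality is (A) in dimension one, applied to $L_{i}(X + \zeta_{i})$. Now \eqref{eq:var} follows from (A) and the Cauchy--Schwarz inequality for $B$, and \eqref{eq:ind} is a special case.

Suppose that the errors are independent, $L_{i} = L$ for all $i$, $k_{1} \neq k_{2}$, and equality holds in \eqref{eq:ind}. Then, for each $i$, both inequalities in \eqref{eq:bor} are equalities for almost every $\rho$. We have $J_{\rho}(p, q) > p q$ for $0 < p, q < 1$, and $(Z, Z^{\rho})$ has a positive density. So $f_{i} \in \{ 0, 1 \}$ a.e., and by (B), $f_{i}$ is a.e.\ the indicator of a closed half-space $H_{i}$ of probability $\tau \neq \frac{1}{2}$.

Let $\nu^{(i)}$ be the inner unit normal of $H_{i}$, and let $\mu_{i}$ be the surface measure on its boundary. The identity $\partial_{j} f_{i} = \partial_{i} f_{j}$ between distributions reads
\[
\nu^{(i)}_{j} \mu_{i} = \nu^{(j)}_{i} \mu_{j}.
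\]
If $\nu^{(i)}_{j} \neq 0$, then $H_{i}$ and $H_{j}$ have the same boundary, and $H_{i} = H_{j}$ because $\tau \neq \frac{1}{2}$. If $H_{i} = H_{j}$, then $\nu^{(i)}_{j} = \nu^{(i)}_{i}$. Let $\mathcal{P}$ be the partition defined by the relation $H_{i} = H_{j}$. For $i \in P \in \mathcal{P}$, the normal $\nu^{(i)}$ is therefore a multiple of the indicator vector of $P$. It follows that
\[
G(z) = \sum_{P \in \mathcal{P}} g_{P}\Bigl( \sum_{i \in P} z_{i} \Bigr),
\]
where each $g_{P}$ is continuous and consists of two linear pieces with slopes $- k_{2}$ and $k_{1}$. If some $g_{P}$ were concave, then $\Ex[G(Z + c)]$ would be unbounded below. So $G$ has the stated form. Conversely, for such a $G$ the minimization splits over the blocks, and the variance is $\sum_{P} v \sum_{i \in P} \sigma_{ii}$, which is the right-hand side of \eqref{eq:ind}.
\end{proof}

The same proof applies to independent errors $Z_{i} = T_{i}(X_{i})$, where the $X_{i}$ are independent standard normal variables and each $T_{i}$ is a $C^{1}$ function with $T_{i}' > 0$ and $\Ex[T_{i}'(X)^{2}] < \infty$. As a function of $(X_{1}, \dots, X_{n})$, the corrected loss has partial derivatives $T_{i}' g_{i}$, where $g_{i}$ has mean zero and values in $[- k_{2i}, k_{1i}]$. Thus $B(g_{i}, g_{i}) \leq v_{i}$ as in \eqref{eq:diag}, and the triangle inequality for the seminorm of $B$ gives, for any $s_{i} > 0$,
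\begin{equation}\label{eq:stab}
\Va[G(Z + C)] \leq \sum_{i=1}^{n} \Bigl( s_{i} \sqrt{v_{i}} + \max\{ k_{1i}, k_{2i} \} \sqrt{\Ex[(T_{i}'(X) - s_{i})^{2}]} \Bigr)^{2}.
\end{equation}

Next we deduce Theorem~\ref{thm:2} and Corollary~\ref{cor:3} from Lemma~\ref{lem:4}.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $\ell(s) := L(s + \sigma \zeta)$. Then $\ell'(S)$ has mean zero and takes only the values $- k_{2}$ and $k_{1}$. By \eqref{eq:foc}, $\partial_{i} F(Z)$ has mean zero and lies between these values. A convex function lies below its chord over $[- k_{2}, k_{1}]$, so $\partial_{i} F(Z) \cx \ell'(S)$, and Lemma~\ref{lem:4} applies. For complete pooling, the coordinates of $C$ sum to $\sigma \zeta$, so the two sides coincide.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:3}]
Expectations and infima preserve \eqref{eq:lip} in the remaining variables, so every $G_{t}$ satisfies it. Let $W_{t}$ be the value of $G_{t}$ along the chosen policy, and let $D_{t} := W_{t} - W_{t-1}$. Given the past, we have
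\[
D_{t} = g(Z^{(t)} + c_{t}) - \Ex[g(Z^{(t)} + c_{t})], \qquad g := G_{t}(x_{1}, \dots, x_{t-1}, \, \cdot \, ; a_{1}, \dots, a_{t}),
\]
and $c_{t}$ minimizes the expectation. Thus Theorems~\ref{thm:1} and \ref{thm:2} apply conditionally to each block. In particular, the $D_{t}$ are square-integrable martingale differences with sum $W - \Ex[W]$. Adding their variances proves the first assertion.

For the second, let $Y_{t}$ have the distribution of the centered, optimally corrected loss of the completely pooled block $t$. Take the $Y_{t}$ independent of one another and of $Z$. The class of functions $\psi$ is invariant under translation. Conditioning on the past and on $Y_{t+1}, \dots, Y_{T}$, we therefore get
\[
\Ex\Bigl[ \psi\Bigl( \sum_{s \leq t} D_{s} + \sum_{s > t} Y_{s} \Bigr) \Bigr] \leq \Ex\Bigl[ \psi\Bigl( \sum_{s < t} D_{s} + \sum_{s \geq t} Y_{s} \Bigr) \Bigr].
\]
Hence $W \preceq \sum_{t} Y_{t}$. Finally, $\sum_{t} Y_{t} \preceq L(S + \sigma \zeta)$ by Theorem~\ref{thm:2}, applied to the loss that pools each block separately.
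\end{proof}

It remains to prove Lemma~\ref{lem:4}. For a bounded random variable $\xi$, let $Q_{\xi}$ be its quantile function, and put
\begin{equation}\label{eq:M}
M_{\xi}(r) := \int_{1-r}^{1} Q_{\xi}(u) \, du = \min_{x \in \R} \{ r x + \Ex[(\xi - x)_{+}] \} \qquad (0 \leq r \leq 1).
\end{equation}
For a bounded non-decreasing function $h$ on $(0, 1)$, Fubini's theorem gives
\begin{equation}\label{eq:parts}
\int_{0}^{1} Q_{\xi} h \, dr = h(0+) M_{\xi}(1) + \int_{(0, 1)} M_{\xi}(1 - r) \, dh(r).
\end{equation}
Note that $M_{\xi}(1) = \Ex[\xi]$. By \eqref{eq:M} and \eqref{eq:parts}, we have the classical implication
\begin{equation}\label{eq:hardy}
\xi \cx \xi^{*} \quad \Longrightarrow \quad \int_{0}^{1} Q_{\xi} h \, dr \leq \int_{0}^{1} Q_{\xi^{*}} h \, dr.
\end{equation}
We need a comparison of this kind for truncated variables.

\begin{lem}\label{lem:5}
Let $\xi \cx \xi^{*}$ be bounded. Let $p, q \geq 0$ satisfy $p + q \leq 1$, $Q_{\xi^{*}} \leq 0$ on $(0, q)$, and $Q_{\xi^{*}} \geq 0$ on $(1 - p, 1)$. Let $\eta^{*}$ be a random variable whose quantile function equals $Q_{\xi^{*}}$ on these two intervals and vanishes between them. Let $\eta$ be the product of $\xi$ and the indicator of an event of probability at most $p + q$. Suppose that either
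\begin{enumerate}
\item[{\rm (a)}] $\Ex[\eta] = \Ex[\eta^{*}]$, or
\item[{\rm (b)}] $\xi \geq 0$ and $q = 0$.
\end{enumerate}
Then $M_{\eta} \leq M_{\eta^{*}}$ on $[0, 1]$.
\end{lem}

\begin{proof}
We have $\eta \leq \xi_{+}$, and the function $u \mapsto (u_{+} - x)_{+}$ is convex. So \eqref{eq:M} gives
\[
M_{\eta}(r) \leq M_{\xi_{+}}(r) \leq M_{\xi^{*}_{+}}(r) = M_{\eta^{*}}(r) \qquad (0 \leq r \leq p).
\]
In case (b), both $M_{\eta}$ and $M_{\eta^{*}}$ are constant on $[p, 1]$, and we are done.

In case (a), the same argument gives $M_{- \eta} \leq M_{- \eta^{*}}$ on $[0, q]$. Since $M_{\eta}(1 - r) = \Ex[\eta] + M_{- \eta}(r)$, and likewise for $\eta^{*}$, we obtain $M_{\eta} \leq M_{\eta^{*}}$ on $[0, p] \cup [1 - q, 1]$. Now $M_{\eta}$ attains its maximum at every point of the closed interval $[\Pb(\eta > 0), \Pb(\eta \geq 0)]$. This interval has length $\Pb(\eta = 0) \geq 1 - p - q$, so it contains a point $r_{0}$ outside the open interval $(p, 1 - q)$. On the other hand, $M_{\eta^{*}}$ attains its maximum at every point of $[p, 1 - q]$. Therefore, for $p \leq r \leq 1 - q$,
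\[
M_{\eta}(r) \leq M_{\eta}(r_{0}) \leq M_{\eta^{*}}(r_{0}) \leq M_{\eta^{*}}(r). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:4}]
Replacing $Z$, $F(z)$ and $\ell(s)$ by $Z / \sigma$, $F(\sigma z)$ and $\ell(\sigma s)$, we may assume $\sigma = 1$. We may also assume $\Ex[F(Z)] = \Ex[\ell(S)] = 0$. The numbers $w_{i} := \sum_{j} \sigma_{ij}$ are then non-negative and sum to $1$. Let $I$ be a random index, independent of $Z$, with $\Pb(I = i) = w_{i}$. We take $\ell'$ to be the right derivative and put $\theta_{0} := \inf \ell'$, $\theta_{1} := \sup \ell'$. The hypothesis implies $\theta_{0} \leq \partial_{i} F \leq \theta_{1}$ a.e. For $\theta_{0} \leq \theta \leq \theta_{1}$, define
\begin{align*}
F_{\theta}(z) &:= F(z) - \theta \sum_{i} z_{i}, & \xi &:= \partial_{I} F(Z) - \theta, \\
F_{\theta}^{*}(z) &:= \ell\Bigl( \sum_{i} z_{i} \Bigr) - \theta \sum_{i} z_{i}, & \xi^{*} &:= \ell'(S) - \theta.
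\end{align*}
Then $\xi \cx \xi^{*}$. Define also the bounded non-decreasing function
\[
h_{\theta}(r) := \int_{0}^{1} \Ex\bigl[ \ell'\bigl( \rho \Phi^{-1}(r) + \sqrt{1 - \rho^{2}}\, X \bigr) \bigr] d\rho - \theta \qquad (0 < r < 1).
\]

\smallskip
\noindent\emph{Step 1. Rearrangement.} We claim that every Lipschitz function $R$ satisfies
\begin{equation}\label{eq:rearr}
\Cov[R(Z), F_{\theta}(Z)] \leq \int_{0}^{1} Q_{\partial_{I} R(Z)} h_{\theta} \, dr.
\end{equation}
For a bounded Borel function $f$ on $\R^{n}$, let $\hat{f} := Q_{f(Z)} \circ \Phi$. If $f$ and $g$ are non-negative, we apply (B) to the sets $\{ f > a \}$ and $\{ g > b \}$ and integrate over $a, b > 0$. This gives
\[
\Ex[f(Z) g(Z^{\rho})] \leq \Ex[\hat{f}(X) \hat{g}(X^{\rho})].
\]
Adding constants to $f$ and $g$ changes both sides equally, so the inequality holds for all bounded $f$ and $g$. Take $g = \partial_{j} F - \theta$. Since $x \mapsto \Ex[\hat{f}(X) \mid X^{\rho} = x]$ is non-decreasing, \eqref{eq:hardy} allows us to replace $\hat{g}$ by $\ell' - \theta$ on the right. Integration over $\rho$ yields
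\[
B(f, \partial_{j} F_{\theta}) \leq \int_{0}^{1} Q_{f(Z)} h_{\theta} \, dr.
\]
By (A) and $\sigma_{ij} \geq 0$, the left-hand side of \eqref{eq:rearr} is thus at most $\sum_{i} w_{i} \int_{0}^{1} Q_{\partial_{i} R(Z)} h_{\theta} \, dr$. By \eqref{eq:M}, we have $\sum_{i} w_{i} M_{\partial_{i} R(Z)} \leq M_{\partial_{I} R(Z)}$, with equality at $r = 1$. So \eqref{eq:rearr} follows from \eqref{eq:parts}.

If $R^{*}$ is a convex Lipschitz function of $\sum_{i} z_{i}$, then all the $\partial_{i} R^{*}(Z)$ are equal to one non-decreasing function of the standard normal variable $S$. In this case (A) gives directly
\begin{equation}\label{eq:exact}
\Cov[R^{*}(Z), F_{\theta}^{*}(Z)] = \int_{0}^{1} Q_{\partial_{I} R^{*}(Z)} h_{\theta} \, dr.
\end{equation}
Taking $R = F_{\theta}$ and $R^{*} = F_{\theta}^{*}$, and using \eqref{eq:hardy}, we obtain
\begin{equation}\label{eq:vtheta}
\Va[F_{\theta}(Z)] \leq \Va[F_{\theta}^{*}(Z)].
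\end{equation}

\smallskip
\noindent\emph{Step 2. A function of two variables.} For $t \in \R$, let
\[
R := (F_{\theta} - t)_{+}, \qquad A := \{ F_{\theta}(Z) > t \}, \qquad \eta := \xi 1_{A}, \qquad U(t, \theta) := \tfrac{1}{2} \Ex[R(Z)^{2}].
\]
Define $R^{*}$, $A^{*}$, $\eta^{*}$ and $U^{*}$ from $F_{\theta}^{*}$ and $\xi^{*}$ in the same way. We have $\eta = \partial_{I} R(Z)$ almost surely. The function $U$ is continuously differentiable, and
\[
\partial_{t} U = - \Ex[R(Z)], \qquad \partial_{\theta} U = - \Ex[R(Z) S] = - \Ex[\eta],
\]
where the last equality is (A). The right derivative of $\partial_{t} U$ with respect to $t$ is $\Pb(A)$. Since $R^{2} + t R = R F_{\theta}$ and $\Ex[F_{\theta}(Z)] = 0$, we also have
\begin{equation}\label{eq:pde}
2 U - t \, \partial_{t} U = \Cov[R(Z), F_{\theta}(Z)].
\end{equation}
The same identities hold for the starred quantities.

\smallskip
\noindent\emph{Step 3. The maximum principle.} We show that $\Delta := U - U^{*} \leq 0$ on the strip $\R \times [\theta_{0}, \theta_{1}]$. From $(x - t)_{+}^{2} = (x - t)^{2} - (t - x)_{+}^{2}$ and \eqref{eq:vtheta}, we get
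\[
2 \Delta(t, \theta) \leq \min\bigl\{ \Ex[(F_{\theta}(Z) - t)_{+}^{2}], \ \Ex[(t - F_{\theta}^{*}(Z))_{+}^{2}] \bigr\}.
\]
The right-hand side tends to $0$ as $|t| \to \infty$, uniformly for $\theta$ in a bounded interval. Suppose that $\Delta$ is positive somewhere on the strip. Then it attains a positive maximum at some point $(t, \theta)$. At this point $\partial_{t} \Delta = 0$, and the right derivative of $\partial_{t} \Delta$ in $t$ is at most $0$. Hence
\begin{equation}\label{eq:prob}
\Pb(A) \leq \Pb(A^{*}).
\end{equation}
The function $R^{*}$ is a convex function of $\sum_{i} z_{i}$. So \eqref{eq:pde}, \eqref{eq:rearr} and \eqref{eq:exact} give
\begin{equation}\label{eq:contra}
0 < 2 \Delta(t, \theta) \leq \int_{0}^{1} (Q_{\eta} - Q_{\eta^{*}}) h_{\theta} \, dr.
\end{equation}

The set $\{ s : \ell(s) - \theta s \leq t \}$ is a closed interval. If it is non-empty, let $q$ and $p$ be the probabilities that $S$ lies to its left and to its right, respectively. If it is empty, let $q := \Pb(\xi^{*} < 0)$ and $p := 1 - q$. In both cases $p + q = \Pb(A^{*})$. By the convexity of $\ell$ and by \eqref{eq:prob}, the variables $\xi$, $\xi^{*}$, $\eta$, $\eta^{*}$ are as in Lemma~\ref{lem:5}. There are three cases.
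\begin{itemize}
\item If $\theta_{0} < \theta < \theta_{1}$, then $\partial_{\theta} \Delta = 0$, that is, $\Ex[\eta] = \Ex[\eta^{*}]$. By Lemma~\ref{lem:5}(a) and \eqref{eq:parts}, the integral in \eqref{eq:contra} is at most $0$.
\item If $\theta = \theta_{0}$, then $\xi \geq 0$ and $h_{\theta} \geq 0$. Moreover $q = 0$, because $\ell(s) - \theta s$ is non-decreasing. By Lemma~\ref{lem:5}(b) and \eqref{eq:parts}, the integral is again at most $0$.
\item The case $\theta = \theta_{1}$ reduces to the preceding one if we replace $F(z)$, $\ell(s)$ and $\theta$ by $F(- z)$, $\ell(- s)$ and $- \theta$.
\end{itemize}
Each case contradicts \eqref{eq:contra}, so $\Delta \leq 0$ on the strip.

The definitions above and Steps 1 and 2 are valid for every real $\theta$. The last two cases do not use the derivative in $\theta$, and they apply unchanged to a fixed $\theta < \theta_{0}$ or $\theta > \theta_{1}$ when we maximize over $t$ alone. Hence $\Delta \leq 0$ on all of $\R^{2}$. Taking $\theta = 0$, we obtain
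\begin{equation}\label{eq:stop}
\Ex[(F(Z) - t)_{+}^{2}] \leq \Ex[(\ell(S) - t)_{+}^{2}] \qquad (t \in \R).
\end{equation}

\smallskip
\noindent\emph{Step 4. General $\psi$.} Let $\psi$ and $\psi'$ be convex. The right derivative $\psi''$ of $\psi'$ is non-negative and non-decreasing, so $\psi''(x) = \alpha + \mu((- \infty, x])$ with $\alpha \geq 0$ and a non-negative measure $\mu$. Taylor's formula gives
\[
\psi(x) = \psi(0) + \psi'(0) x + \frac{\alpha}{2} x^{2} + \frac{1}{2} \int_{\R} \bigl\{ (x - t)_{+}^{2} - (- t)_{+}^{2} - 2 (- t)_{+} x \bigr\} \, d\mu(t),
\]
where the integrand is non-negative. Both $F(Z)$ and $\ell(S)$ have mean zero. Therefore \eqref{eq:vtheta} with $\theta = 0$, \eqref{eq:stop} and Tonelli's theorem give $\Ex[\psi(F(Z))] \leq \Ex[\psi(\ell(S))]$.
\end{proof}

\end{document}
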